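# On the Exact Robustness of Age for Wireless Scheduling in Changing but Feasible Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based wireless schedulers enforce throughput constraints by adding a virtual queue length or a head-of-line age to a bandit index. Steiger and Li observed empirically that age copes better with channel changes that make the constraints infeasible. In this paper, we ask what happens when the channels change rarely and the constraints *never* become infeasible. Both policies can still diverge, and we determine the exact worst-case load at which this begins. If at most $m$ links can be scheduled together, the threshold for the queue-length-based policy is $1/m$. The threshold for the age-based policy is an explicit number $\rho_m\sim2/\sqrt m$, which equals $1$ for $m\le2$ and $2/(1+\sqrt m)$ when $m$ is a perfect square. Below its threshold, each policy has zero constraint violation over windows of the order known for i.i.d. channels. Above it, $O(\log T)$ channel changes in $T$ timeslots can make the virtual queues grow linearly.

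## I. Introduction

Wireless scheduling with unknown channels and minimum throughput requirements is commonly modeled as a constrained combinatorial multi-armed bandit. The standard design keeps a virtual queue for each link and maximizes the sum of queue lengths and upper confidence bound (UCB) estimates [2], [3]. Steiger and Li [1] replace the queue length by the *head-of-line age*, a weight with a long history in scheduling [4], [5]. For i.i.d. channels, they prove zero constraint violation over windows of length $O(\eta/\varepsilon)$, where $\eta$ and $\varepsilon$ are tuning parameters. Their simulations show that age also recovers much better from a period of infeasibility.

As a concrete example, consider a monitoring network whose channels pass through a few weather regimes. Each regime lasts a long time, and each leaves ample capacity to meet every requirement. Either policy would be stable if any one regime lasted forever. Does it remain stable when the regimes alternate?

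There is a specific reason for doubt. In these policies the channel estimate is *added* to the age or queue length, so it has almost no influence once the backlog is large. The analysis in [1] compensates by putting the unknown channel rates into the Lyapunov function. Different regimes therefore have different Lyapunov functions, and progress in one may be undone in the next.

Existing work on nonstationary scheduling does not settle this question. MaxWeight is stable under adversarial rates if it observes them and multiplies the queue lengths by them [6]. For unknown rates with limited variation, stability is known for policies that multiply by discounted or sliding-window estimates [7], [8], or that run an adversarial bandit algorithm on queue-weighted rewards [9]. Bramson, D'Auria and Walton [10] prove that MaxWeight can diverge at subcritical load, but their example relies on multihop routing. Our construction shares two features with theirs: geometrically growing cycles, and the interplay of a long queue with many short ones. To our knowledge, neither the instability nor the thresholds below were previously known.

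Our contributions and the organization of the paper are as follows.

(i) In Section II, we define the *robust load* of a policy and state its exact value for both policies and every $m$ (Theorem 1).

(ii) In Section III, we show that both policies follow the same fluid model, with different link speeds.

(iii) In Section IV, we show that below the threshold, the weight of the heaviest schedule is a Lyapunov function for all regimes at once. This gives zero constraint violation and recovery from any earlier outage (Theorem 2).

(iv) In Section V, we show that a brief rise of this weight can be turned into permanent growth at almost no extra load (Theorem 3). Pairwise interference and a deterministic sequence of channel rates suffice. Section VI concludes the paper.

**Notation:** $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $\Delta x_t=x_{t+1}-x_t$. For a vector $y$, we write $y(S)=\sum_{k\in S}y_k$ and $\|y\|=\max_k|y_k|$.

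**Proofs:** Every proof that is omitted or sketched in the text is given in full in the Appendix.

## II. System Model

We use the model of [1] with time-varying channel rates. A *network* consists of $K$ links and a family $\mathcal A$ of subsets of $[K]$, called schedules. The family contains all singletons and is closed under taking subsets. Let $I_{\max}$ be the largest size of a schedule, and let $\mathcal P$ be the convex hull of the indicator vectors of schedules. In a *conflict-graph network*, the schedules are exactly the sets of pairwise compatible links.

Link $k$ delivers a packet in timeslot $t$ if it belongs to the chosen schedule $A_t$ and $X_{k,t}=1$, where $X_{k,t}\sim\mathrm{Bernoulli}(x_{k,t})$. The channel vectors are independent over time. The *environment* $(x_{k,t})$ is deterministic and unknown, and it *changes* at $t$ if $x_t\ne x_{t-1}$. Let $\overline R_{k,t}[W]$ be the average number of deliveries on link $k$ in the $W$ timeslots ending at $t$. The constraints are
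$$\mathbb E\big[\overline R_{k,t}[W]\big]\ge\chi_k\qquad\text{for all }k\text{ and }t\ge W .$$

Each link has an initially empty first-come-first-served virtual queue. A request arrives in each timeslot with probability $\lambda_k=\chi_k+\varepsilon$, independently of everything else. A delivery removes one request if there is one, possibly the request that has just arrived. Let $Q_{k,t}$ be the queue length at the start of timeslot $t$, and let $\tau_{k,t}$ be the arrival time of the next request to depart. The head-of-line age is $Z_{k,t}=(t-\tau_{k,t})^+$. Note that $Q_{k,t}\le Z_{k,t}$.

The *age-based policy* plays
$$A_t\in\operatorname*{argmax}_{S\in\mathcal A}\sum_{k\in S}\big(\eta U_{k,t}+Z_{k,t}\big),$$
and the *queue-length-based policy* uses $Q_{k,t}$ in place of $Z_{k,t}$. Ties are broken by any fixed rule. The index $U_{k,t}\in[0,1]$ may be any function of $t$ and the past actions and deliveries. In particular, it may be an ordinary, discounted or sliding-window UCB estimate.

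**Definition 1 (demand and load).** The *demand* $d_{k,t}=\lambda_k/x_{k,t}$ is the fraction of time that link $k$ needs. The *load* of a demand vector $d$ is the least $\rho$ with $d\in\rho\mathcal P$.

A load below $1$ means that the requirements are strictly feasible. Load is subadditive, and a load of at most $\rho$ implies
$$\sum_k d_kv_k\le\rho\max_{S\in\mathcal A}v(S)\qquad\text{for all }v\ge0. \tag{1}$$

**Definition 2 (robust load).** Fix $m$. A policy *tolerates* load $\rho$ if the following holds for every network with $I_{\max}\le m$ and all $(\lambda_k)$ and $\eta$. There is an $L$ such that $\sup_t\mathbb E\sum_kQ_{k,t}<\infty$ whenever the load is at most $\rho$ in every timeslot and changes are at least $L$ timeslots apart. The *robust load* is the supremum of the tolerated loads.

Set $\rho_1=1$, and for $m\ge2$ define
$$\rho_m=\max_{\mu\ge0}\ \min_{s\in\{2,\dots,m\}}f_s(\mu),\qquad f_s(\mu)=\frac{(\mu+s)^2}{s\,(\mu^2+2\mu+m)} . \tag{2}$$
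The maximum is attained, since the minimum equals $2/m$ at $\mu=0$ and tends to $1/m$ as $\mu\to\infty$.

**Theorem 1.** *For every $m\ge1$, the robust load of the age-based policy is $\rho_m$, and that of the queue-length-based policy is $1/m$. Both values are unchanged if only conflict-graph networks are allowed.*

We prove Theorem 1 at the end of Section V-B. The next lemma gives the values in Table I.

**Table I. Robust load when at most $m$ links can be scheduled together**

| $m$ | 1 | 2 | 3 | 4 | 9 | 16 | 100 |
|---|---|---|---|---|---|---|---|
| Age | 1 | 1 | 3/4 | 2/3 | 1/2 | 2/5 | 2/11 |
| Queue length | 1 | 1/2 | 1/3 | 1/4 | 1/9 | 1/16 | 1/100 |

**Lemma 1.** *We have $\rho_m\le1$, $\rho_2=1$ and $\rho_3=3/4$. For $m\ge2$,*
$$0\le\rho_m-\frac2{1+\sqrt m}\le\frac{(\lceil\sqrt m\rceil-\sqrt m)^2}{\sqrt m\,(m-1)} .$$

*Proof.* For the lower bound, take $\mu=\sqrt m$ and use $(\mu+s)^2\ge4\mu s$. Applying Cauchy–Schwarz to $\mu+s=(\mu+1)+(s-1)$ gives
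$$f_s(\mu)\le\frac1s\Big(1+\frac{(s-1)^2}{m-1}\Big)=\frac2{1+\sqrt m}+\frac{(s-\sqrt m)^2}{s(m-1)} .$$
Taking $s=\lceil\sqrt m\rceil$ gives the upper bound, and $s=m$ gives $\rho_m\le1$. The bound with $s=2$ is attained in (2) by $\mu=0$ when $m=2$, and by $\mu=1$ when $m=3$. ∎

## III. Weight Dynamics and the Fluid Model

In Sections III and IV and Appendices A and B, $C$ denotes a constant that may change between lines. It depends only on $K$, $m$, $\lambda_{\min}$ and, where one is given, the load bound $\rho$.

### A. A Common Description of the Two Policies

We assign each link a *weight* $Y_{k,t}$ and a *speed* $w_k\in(0,1]$.

- For the age-based policy, $Y_{k,t}=t-\tau_{k,t}$, which may be negative, and $w_k=1$.
- For the queue-length-based policy, $Y_{k,t}=Q_{k,t}/\lambda_{\max}$ and $w_k=\lambda_k/\lambda_{\max}$.

Let $h(y)=\max_{S\in\mathcal A}y(S)$, and call a schedule attaining the maximum a *maximizer*. We have $h(y)=h(y^+)\ge0$ and $|h(y)-h(y')|\le m\|y-y'\|$. Under both policies, $Q_{k,t}\le h(Y_t)$.

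**Lemma 2.** *Under either policy, there are a filtration $(\mathcal F_t)$ and vectors $J_t\in\mathcal P$ such that $Y_t$ and $J_t$ are $\mathcal F_t$-measurable and*
$$\mathbb E[\Delta Y_{k,t}\mid\mathcal F_t]=w_k\Big(1-\frac{J_{k,t}}{d_{k,t}}\Big),\qquad J_t\cdot Y_t\ge h(Y_t)-C\eta .$$
*Moreover, $\Delta Y_{k,t}\le C$ and $\mathbb E[(\Delta Y_{k,t})^2\mid\mathcal F_t]\le C$.*

*Proof.* For the age-based policy, let $\mathcal F_t$ record the channels before $t$ and each link's arrival times up to and including $\tau_{k,t}$. Set $J_{k,t}=\mathbf 1\{k\in A_t,\,Y_{k,t}\ge0\}$. Then $\Delta Y_{k,t}=1-J_{k,t}X_{k,t}\Theta$, where $\Theta$ is the interarrival time following $\tau_{k,t}$. The policy has not yet used $\Theta$, so $\Theta$ is $\mathrm{Geometric}(\lambda_k)$ and independent of $\mathcal F_t$ and $X_{k,t}$, as observed in [1, Remark 1].

For the queue-length-based policy, let $\mathcal F_t$ record all channels and arrivals before $t$. Set $J_{k,t}=0$ for $k\notin A_t$. For $k\in A_t$, set $J_{k,t}=1$ if $Q_{k,t}>0$ and $J_{k,t}=\lambda_k$ otherwise. Then $\mathbb E[\Delta Q_{k,t}\mid\mathcal F_t]=\lambda_k-J_{k,t}x_{k,t}$ and $|\Delta Q_{k,t}|\le1$.

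In both cases $J_t\cdot Y_t=Y_t^+(A_t)$, and the indices add at most $m\eta$ to the score of any schedule. ∎

### B. Fluid Paths

Write $d(t)=d_{\lfloor t\rfloor}$ for real $t$.

**Definition 3 (fluid path).** A *fluid path* is a Lipschitz function $y$ such that, for almost every $t$, some $\sigma(t)\in\mathcal P$ satisfies
$$\sigma\cdot y=h(y),\qquad \dot y_k=w_k(1-u_k),\qquad\text{where }u_k=\sigma_k/d_k .$$

For constant $d$, this is the subgradient flow of the convex function $h(y)-d\cdot y$ in the inner product $\sum_k(d_k/w_k)y_ky'_k$. The subgradient flow of a finite convex function on a Euclidean space has a unique Lipschitz solution from every initial point [11, Theorem 3.1]. Concatenating such solutions gives fluid paths for time-varying demands. The subgradient view of MaxWeight is taken from Sharifnassab, Tsitsiklis and Golestani [12]. In our setting, the inner product changes with the channels.

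We will use three facts.

**(F1)** We can write $\sigma=\sum_Sp_S\mathbf 1_S$, where $p$ is a probability distribution on the maximizers. For almost every $t$, *every* maximizer $S$ satisfies
$$\dot h:=\frac{d}{dt}h(y(t))=\sum_{k\in S}w_k(1-u_k).$$
Indeed, $h(y)-y(S)$ is nonnegative and vanishes at $t$, so its derivative there is zero if it exists.

**(F2)** Averaging (F1) over $p$ gives $\dot h=\sum_kw_kd_ku_k(1-u_k)\le\frac14\sum_kd_k$.

**(F3)** A path that starts nonnegative stays nonnegative, because a link with $y_k<0$ belongs to no maximizer.

Define the variation of the environment by $\Gamma[a,b]=\sum_{t=a}^{b-1}\max_k|\log(x_{k,t+1}/x_{k,t})|$.

**Lemma 3.** *Let $a<b$ be integers, and suppose all demands in timeslots $a,\dots,b$ are at most $2$. Let $y$ be the fluid path from an $\mathcal F_a$-measurable point $y(a)$. Then for all $\xi>0$,*
$$\mathbb P\Big(\sup_{a\le t\le b}\|Y_{\lfloor t\rfloor}-y(t)\|\ge\xi\ \Big|\ \mathcal F_a\Big)\le\frac{Ce^{\Gamma[a,b]}}{\xi^2}\Big(\|Y_a-y(a)\|^2+(1+\eta)(b-a)\Big).$$

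## IV. Performance below the Threshold

Let $\rho^*=\rho_m$ for the age-based policy and $\rho^*=1/m$ for the queue-length-based policy. For $0<\rho<\rho^*$, put $\nu=w_{\min}(\rho^*/\rho-1)>0$. The function $h$ does not involve the channel rates, so the following lemma applies across changes.

**Lemma 4.** *If $I_{\max}\le m$ and the load is at most $\rho<\rho^*$, then $\dot h\le-\nu$ at almost every time at which $h(y)>0$.*

*Proof.* Fix a time at which (F1) holds. Since $d_k=\sigma_k/u_k$ whenever $\sigma_k>0$, inequality (1) gives, for any $v\ge0$,
$$\sum_{S:\,p_S>0}p_S\sum_{k\in S}\frac{v_k}{u_k}\le\sum_kd_kv_k\le\rho\max_{S'\in\mathcal A}v(S').$$
Hence some maximizer $S$, all of whose links have $u_k>0$, satisfies
$$\sum_{k\in S}\frac{v_k}{u_k}\le\rho\max_{S'\in\mathcal A}v(S'). \tag{3}$$
After deleting links of zero weight, we may assume $y_k>0$ on $S$. The set $S$ is nonempty because $h(y)>0$.

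*Queue length.* Take $v_k=1$. Then (3) gives $u_k\ge1/(m\rho)$ for all $k\in S$, and (F1) gives the claim. This argument also covers age when $m=1$.

*Age, $m\ge2$.* Let $\mu$ attain the maximum in (2), and put $G=\mu^2+2\mu+m$ and $z_k=y_k^+/h(y)\in[0,1]$. Take $v_k=a_k^2$, where
$$a_k=\begin{cases}0&z_k=0,\\ 1+\mu z_k&0<z_k<1,\\ \sqrt G&z_k=1.\end{cases}$$
Every schedule $S'$ has $z(S')\le1$. If it contains a link with $z_k=1$, its other links have $z_k=0$, and so $v(S')=G$. Otherwise $v(S')\le m+2\mu+\mu^2=G$. Thus the right side of (3) is at most $\rho G$.

Let $s=|S|$. By (F1), $u(S)=s-\dot h$, so Cauchy–Schwarz and (3) give
$$a(S)^2\le\rho G\,(s-\dot h).$$
Since $z(S)=1$, the left side equals $G$ if $s=1$ and $(s+\mu)^2$ if $s\ge2$. In both cases it is at least $\rho_mGs$. Therefore $\dot h\le-s(\rho_m/\rho-1)\le-\nu$. ∎

The resulting guarantee covers slow drift as well as rare abrupt changes.

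**Theorem 2.** *Let $I_{\max}\le m$, $\rho<\rho^*$ and $\Gamma\ge0$, and let $L\ge Ce^\Gamma(1+\eta)$ be an integer, with $C$ sufficiently large. Suppose that for all $t\ge a$, the load is at most $\rho$ and $\Gamma[t,t+L]\le\Gamma$. Then, whatever the environment before $a$,*
$$\mathbb E[h(Y_t)\mid\mathcal F_a]\le\Big(h(Y_a)-\frac\nu2(t-a)\Big)^++CL\qquad\text{for all }t\ge a .$$
*If $a=1$, every throughput constraint holds for every window size $W\ge CL/\varepsilon$.*

*Proof sketch.* Over $L$ timeslots, Lemma 4 lowers $h$ along the fluid path by $\nu L$, or to zero. By Lemma 3, the error is of order $\sqrt{e^\Gamma(1+\eta)L}$. An exponential moment argument in the style of Hajek [13] then applies. See Appendix B. ∎

For fixed $\Gamma$, the smallest admissible $L$ gives a window of size $O((1+\eta)/\varepsilon)$. This is the order proved in [1] for i.i.d. channels.

## V. Divergence above the Threshold

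### A. Raising the Maximum Weight for a Short Time

We first show that Lemma 4 is sharp.

**Definition 4 (pump).** A *pump* is a conflict-graph network on a link set $V$, with $I_{\max}\le m$, speeds $w_k\in(0,1]$ and constant demands $d^0_k>0$, together with a fluid path $q:[0,\theta]\to(0,\infty)^V$ such that
$$h_0(q(r))=1+2cr\qquad(0\le r\le\theta).$$
Here $h_0$ is the maximum weight function of this network, $0<\theta\le1$, and $0<c\le\min\{w_{\min}/2,\,1/8\}$. The load of the pump is the load of $d^0$.

**Lemma 5.** *(i) For $m\ge2$, there are pumps with load at most $1/m+\alpha'$ for every $\alpha'>0$.*

*(ii) For $m\ge3$, there are pumps with all speeds equal to $1$ and load at most $\rho_m+\alpha'$ for every $\alpha'>0$.*

*Proof sketch.* We describe (ii) for $m=4$. Three pairs, each made of a heavy (old) link and a light (young) link, share the time equally. Each light link has demand $2/3$ and ages at rate $1/2$. Each heavy link has demand $2/9$, and its age falls at rate $1/2$. The weight of a pair is thus constant, and it rises if the heavy demands are slightly increased.

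The three light links are compatible, so they need $2/3$ of the time. The heavy links need another $2/3$. We now divide the time among many such systems and make the heavy links of each compatible with the much younger light links of the next. The two needs can then be met simultaneously, and the load tends to $2/3$. The policy does not use these efficient schedules, because they weigh slightly less than the pairs. See Appendix C. ∎

### B. From a Pump to Permanent Growth

Fix $m\ge2$ and a pump with load less than $\rho$, where $\rho<1$. Write $q_k=q_k(0)\in(0,1]$. We run copies of the pump in turn. While one copy raises the maximum weight, the others are reset using very little capacity.

*The network.* Choose $N$ with $(1+c\theta/2)^{N-1}\ge20$, and take $N$ copies of the pump. Give each link $k$ of each copy its own set $P_k$ of $m-1$ *partner* links, and make the links of $P_k\cup\{k\}$ pairwise compatible. Add one *starter* link. There are no further compatibilities, so this is a conflict-graph network with $I_{\max}=m$.

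Partners and the starter have speed $1$. For a small $\delta>0$, set $\lambda_k=\delta^3w_k/2$ for every link. For the age-based policy we use a pump from Lemma 5(ii), and for the queue-length-based policy one from Lemma 5(i). In both cases, the speeds agree with those of Section III-A.

*The timeline.* Given $L$, let $t_0\ge\max\{180,L/\delta\}$ be a multiple of $L$. Let $t_{j+1}$ be $(1+c\theta)t_j$ rounded down to a multiple of $L$. For $\delta\le c\theta/2$,
$$(1+c\theta/2)\,t_j\le t_{j+1}\le(1+c\theta)\,t_j . \tag{4}$$
Round $j\ge0$ uses copy $j\bmod N$, whose link set we call $V_j$. For $k\in V_j$, let $r_{j,k}$ be $(1-cq_k/w_k)t_j$ rounded up to a multiple of $L$. Then $t_j/2\le r_{j,k}\le t_j$.

*The environment.* The channels are independent across links, with rates $x_{k,t}=\lambda_k/d_{k,t}$ given by Table II. For small $\delta$, all rates lie in $(0,1)$.

**Table II. Demands in the construction**

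| Link | Time | Demand |
|---|---|---|
| $k\in V_j$, *charging* | $[r_{j,k},t_j)$ | $\delta$ |
| $k\in V_j$, *pumping* | $[t_j,t_{j+1})$ | $d_k^0$ |
| Link of a copy, *flushing* | all other times | $\delta^3$ |
| Partner | always | $\delta^2$ |
| Starter | before $t_0$ | $3/2$ |
| Starter | from $t_0$ on | $\delta$ |

Put $a_j=\lceil t_j/20\rceil\le t_j/18$. By (4) and the choice of $N$, any earlier round using the same copy has ended by time $a_j$. Hence each $k\in V_j$ is flushing on $[a_j,r_{j,k})$.

From $t_0$ on, the load exceeds that of the pump by at most $K\delta$, so it is at most $\rho$ for small $\delta$. Before $t_0$, the demands sum to at most $2$. In both periods $\sum_kd_{k,t}\le m$, and (F2) gives
$$\dot h\le m/4\le(m-1)/2. \tag{5}$$

Let $\beta=c^2\theta/16$. In Lemma 6 and Appendices D and E, the constants in $O(\cdot)$ depend only on the pump and $m$. In particular, they do not depend on $\delta$.

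**Lemma 6.** *Let $\delta$ be sufficiently small. Let $y$ be a fluid path on $[a_j,t_{j+1}]$ with $y(a_j)\in[0,2a_j]^K$ and*
$$h(y(t))\ge2ct-(c-\beta)t_j\qquad\text{for }t\in[t_j/2,t_j]. \tag{6}$$
*Then:*

*(a) $|y_k(t)-w_k(t-r_{j,k})|=O(\delta t_j)$ for $k\in V_j$ and $t\in[r_{j,k},t_j]$;*

*(b) $h(y(t))\ge2ct-ct_j-O(\sqrt\delta\,t_j)$ for $t\in[t_j,t_{j+1}]$.*

*Proof sketch.* When a link is served with its partners, nearly all the lost weight comes from the side with the better channel. A flushing link is therefore driven almost to zero, which erases earlier errors. A charging link grows almost freely, and reaches a scaled copy of the pump's initial state at time $t_j$. See Appendix D. ∎

**Theorem 3.** *Consider either policy, and let $\rho^*<\rho<1$. There are a conflict-graph network with $I_{\max}=m$, arrival rates $(\lambda_k)$ and a constant $c'>0$ with the following property. For every $\eta$, $L$ and $\omega\in(0,1)$, there are a timeslot $t_0$ and an environment whose load is at most $\rho$ from $t_0$ on. Its changes are at least $L$ timeslots apart, $O(\log T)$ of them occur by time $T$, and the following statements hold.*

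*(i) With probability at least $1-\omega$, we have $\liminf_{t\to\infty}\frac1t\sum_kQ_{k,t}>0$.*

*(ii) Suppose $\varepsilon\le\min_k\chi_k$. For every $T\ge t_0$ and every window size $W\le c'T$, some link $k$ and timeslot $t\in[W,T]$ satisfy $\mathbb E[\overline R_{k,t}[W]]\le\chi_k/2$.*

*(iii) The rate of one link before $t_0$ can be raised so that the load is at most $\rho$ in every timeslot, while the event in (i) keeps positive probability.*

Thus a single finite overload can have permanent effects with high probability, and divergence is possible with no overload at all.

*Proof of Theorem 1.* Let $\rho<\rho^*$. A load of at most $\rho$ forces $x_{k,t}\in[\lambda_{\min},1]$. If changes are at least $L$ timeslots apart, then $\Gamma[t,t+L]\le\log(1/\lambda_{\min})$, and Theorem 2 shows that $\rho$ is tolerated. If $\rho^*<\rho<1$, then Theorem 3(iii) and Fatou's lemma show that it is not, and hence that no larger load is. Finally, a single overloaded link shows that no $\rho>1$ is tolerated. ∎

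### C. Discussion of Results

**Remark 1 (the source of the advantage of age).** The two policies differ in our proofs only through their speeds. A queue with a small requirement changes slowly, so growth elsewhere in its schedule can outweigh heavy over-service. All unserved ages grow at the same speed, which limits this effect. The policy with weights $Q_{k,t}/\lambda_k$ also satisfies Lemma 2 with $w_k=1$, and the same proofs give it robust load $\rho_m$. A related normalization, by traffic intensity, is used in [10].

**Remark 2 (the learning rule).** Theorem 3 holds for every index $U_{k,t}\in[0,1]$. Replacing UCB by an estimator that tracks changes therefore cannot raise either threshold, as long as the estimate enters additively with a fixed $\eta$.

## VI. Concluding Remarks and Future Work

We determined the exact load up to which age-based and queue-length-based scheduling withstand rare changes between feasible regimes. Age is strictly better for every $m\ge2$, by a factor asymptotic to $2\sqrt m$. It nevertheless loses capacity as soon as three links can transmit together.

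These are worst-case thresholds. The extremal networks are large, their channel rates span many orders of magnitude, and the probability in Theorem 3(iii) may be very small. The thresholds of particular topologies, such as input-queued switches, remain open. So does the effect of channels that change substantially in every timeslot.

## Appendix A: Proof of Lemma 3

All demands lie in $[\lambda_{\min},2]$, so $\|\dot y\|\le C$. For integer $t$, put
$$e_t=Y_t-y(t),\qquad\bar\sigma_t=\int_t^{t+1}\sigma(r)\,dr\in\mathcal P,\qquad\Phi_t=\frac12\sum_k\frac{d_{k,t}}{w_k}e_{k,t}^2 .$$
Then $\|e_t\|^2/C\le\Phi_t\le C\|e_t\|^2$. By Lemma 2, $\Delta e_{k,t}$ has conditional mean $(w_k/d_{k,t})(\bar\sigma_{k,t}-J_{k,t})$ and conditional second moment at most $C$. Moreover,
$$e_t\cdot(\bar\sigma_t-J_t)=Y_t\cdot(\bar\sigma_t-J_t)+y(t)\cdot(J_t-\bar\sigma_t)\le C\eta+h(y(t))-y(t)\cdot\bar\sigma_t .$$
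The right side is at most $C(1+\eta)$, because $\sigma(r)\cdot y(r)=h(y(r))$ and $y$ moves by at most $C$ in one timeslot. Passing from $d_t$ to $d_{t+1}$ multiplies each coefficient of $\Phi$ by at most $\exp(\Gamma[t,t+1])$. Hence
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\exp(\Gamma[t,t+1])\big(\Phi_t+C(1+\eta)\big).$$
It follows that $\exp(-\Gamma[a,t])\Phi_t+C(1+\eta)(b-t)$ is a nonnegative supermartingale for $a\le t\le b$. Its maximal inequality proves the bound over integer times. Noninteger times add at most $C$ to the error, which is absorbed into the constant because $b-a\ge1$. ∎

## Appendix B: Proof of Theorem 2

Let $H_i=h(Y_{a+iL})$, and let $\mathbb E_i$ denote expectation given $\mathcal F_{a+iL}$. Start a fluid path from $Y_{a+iL}$. By Lemma 4, its maximum weight $L$ timeslots later is at most $(H_i-\nu L)^+$. Define
$$\xi_i=\big(H_{i+1}-(H_i-\nu L)^+\big)^+ .$$
Integrating the tail bound of Lemma 3 and using the assumption on $L$ gives
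$$\mathbb E_i\xi_i\le C\sqrt{e^\Gamma(1+\eta)L}\le\nu L/4 .$$
Weights rise by at most a constant per timeslot, so $\xi_i\le C_1L$ for a constant $C_1$.

Put $\vartheta=1/(C_1L)$ and $\kappa=\nu/(2C_1)$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E_ie^{\vartheta\xi_i}\le e^\kappa$. Therefore
$$\mathbb E_ie^{\vartheta H_{i+1}}\le e^\kappa\big(e^{\vartheta H_i-2\kappa}+1\big),\qquad\text{and so}\qquad\mathbb E_0e^{\vartheta H_i}\le e^{\vartheta H_0-\kappa i}+\frac{e^\kappa}{1-e^{-\kappa}} .$$
Jensen's inequality gives $\mathbb E_0H_i\le(H_0-\nu iL/2)^++CL$. Intermediate timeslots cost a further $CL$, which proves the first claim.

If $a=1$, then $h(Y_1)=0$, so $\mathbb EQ_{k,t}\le CL$ for all $t$. The number of deliveries in a window ending at $t$ is at least the number of arrivals in that window minus $Q_{k,t+1}$. Hence $\mathbb E[\overline R_{k,t}[W]]\ge\chi_k+\varepsilon-CL/W$. ∎

## Appendix C: Proof of Lemma 5

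*Part (i).* Fix $\alpha\in(0,1/2]$. Take $m$ pairwise compatible light links. Give each light link a heavy link that is compatible with it and with nothing else. The parameters are as follows.

| Link | Speed | Demand | Initial weight |
|---|---|---|---|
| Light | $1$ | $1/(m(1-\alpha))$ | $1/(2m)$ |
| Heavy | $\alpha^2$ | $\alpha/m$ | $1-1/(2m)$ |

Each heavy–light pair has weight $1$, and the set of all light links has weight $1/2$. Serve each pair for a fraction $1/m$ of the time. Its weight then grows at rate $\alpha+\alpha^2(1-1/\alpha)=\alpha^2$. For a short time, the pairs remain maximizers and all weights remain positive. This gives a pump with $c=\alpha^2/2$ and load at most $1/(m(1-\alpha))+\alpha$. Let $\alpha\to0$.

*Part (ii).* Let $\mu$ attain the maximum in (2). Near zero, the minimum in (2) is $f_2$, whose logarithmic derivative at zero is $1-2/m>0$. Hence $\mu>0$.

Call $s$ *active* if $f_s(\mu)=\rho_m$. By maximality, the derivatives $f'_s(\mu)$ of the active indices cannot all have the same strict sign. So there is a probability distribution $\pi$ on the active indices with $\sum_s\pi_sf_s'(\mu)=0$. This equation reads
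$$\sum_s\pi_s\frac{\mu+s}{s}=\rho_m(\mu+1). \tag{7}$$
Activity also gives $\sum_s\pi_s(\mu+s)^2/s=\rho_m(\mu^2+2\mu+m)$. Subtracting $\mu+1$ times (7) yields
$$\sum_s\pi_s\frac{(s-1)(\mu+s)}{s}=\rho_m(m-1). \tag{8}$$

*Links.* Fix $n$. For each level $i\in[n]$ and each $s$ with $\pi_s>0$, take a group $\Lambda_{i,s}$ of $m-1$ pairwise compatible light links. For each $D\subseteq\Lambda_{i,s}$ of size $s-1$, add a heavy link at level $i$. It is compatible with the links of $D$ and with all light links at level $i+1$. There are no other compatibilities.

A schedule thus contains at most one heavy link, and light links from at most one group. In particular, $I_{\max}\le m$. Call a heavy link together with its set $D$ a *working schedule*.

*Weights.* Give the light links at level $i$ weight $m^{-i}$. Give each heavy link of $\Lambda_{i,s}$ weight $1-(s-1)m^{-i}>0$. Every working schedule then has weight $1$, and a group alone has weight less than $1$. A heavy link at level $i$ together with a group at level $i+1$ has weight at most
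$$1-m^{-i}+(m-1)m^{-i-1}<1 .$$
So the maximizers are exactly the working schedules.

*Demands.* Divide a fraction $\pi_s/n$ of the time equally among the working schedules of $\Lambda_{i,s}$. This defines $\sigma$. Set $d_k^0=\sigma_k/u_k$, where
$$u_k=\frac{s}{\mu+s}\ \text{ for light links},\qquad u_k=\frac{(\mu+1)s}{\mu+s}-2c\ \text{ for heavy links}.$$
These numbers are positive for $c\le1/8$, and they sum to $s-2c$ over a working schedule. Hence every working schedule gains weight at rate $2c$ along $q_k(r)=q_k(0)+r(1-u_k)$. For small $\theta$, this path is therefore a pump.

*Load.* First take $c=0$ in the formulas for $d^0$. By (7), the demands of the heavy links at any level sum to $\rho_m/n$. Each link of $\Lambda_{i,s}$ has demand
$$\frac{\pi_s(s-1)(\mu+s)}{n(m-1)s}.$$
By (8), these values sum over $s$ to $\rho_m/n$.

Choose a heavy link at level $i$ and, independently, a group at level $i+1$, with probabilities proportional to these demands. Running the resulting random schedule for a fraction $\rho_m/n$ of the time meets the demands of all these links. The light links at level $1$ and the heavy links at level $n$ need a further $\rho_m/n$ each. The load is therefore at most $\rho_m(n+1)/n$. Load is continuous in $c$, so it suffices to take $n$ large and then $c>0$ small. ∎

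## Appendix D: Proof of Lemma 6

By (F3) and $\dot y_k\le1$, we have $0\le y_k(t)\le2t=O(t_j)$ throughout. Integrating $u_k=1-\dot y_k/w_k$ therefore gives
$$\int_{a_j}^{t_{j+1}}u_k(t)\,dt=O(t_j)\qquad\text{for every link }k. \tag{9}$$
Write $V=V_j$ and $r_k=r_{j,k}$, and let $y_V$ be the restriction of $y$ to $V$.

*Step 1: Flushing.* Fix $k\in V$ and put $g=h(y)-y(P_k)$. Since $P_k\cup\{k\}$ is a schedule, $g\ge y_k\ge0$.

When $g>0$, every maximizer that meets $P_k$ contains $k$. Thus $\sigma_l\le\sigma_k$ for all $l\in P_k$. While $k$ is flushing, this means $u_l\le\delta u_k$. By (5), at almost every time in $[a_j,r_k]$ at which $g>0$,
$$\dot g\le-\frac{m-1}2+(m-1)\delta u_k .$$

Fix $t\in[t_j/2,r_k]$. If $g$ has a zero in $[a_j,t]$, integrate from the last one and use (9) to get $g(t)=O(\delta t_j)$. Otherwise, integrate from $a_j$. The same bound follows, because $g(a_j)\le2ma_j\le4(m-1)a_j$ and $t-a_j\ge8a_j$. Hence
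$$y_k(t)=O(\delta t_j)\qquad\text{for }t\in[t_j/2,r_k]. \tag{10}$$

*Step 2: Charging.* Let $t\in[t_j/2,t_j]$. The definition of $r_k$ and the inequality $w_k\ge2cq_k$ give
$$w_k(t-r_k)\le cq_kt_j-w_k(t_j-t)\le cq_k(2t-t_j).$$
The last expression is nonnegative. By (10) and $\dot y_k\le w_k$, we obtain $y_k(t)\le cq_k(2t-t_j)+O(\delta t_j)$. Since $h_0(q(0))=1$,
$$h_0(y_V(t))\le2ct-ct_j+O(\delta t_j).$$
For small $\delta$, (6) shows that this is strictly less than $h(y(t))$. So no subset of $V$ is a maximizer, and every maximizer containing $k$ meets $P_k$.

On $[r_k,t_j)$, we therefore have $\sigma_k\le\sum_{l\in P_k}\sigma_l$, that is, $u_k\le\delta\sum_{l\in P_k}u_l$. By (9), $\int_{r_k}^{t_j}u_k=O(\delta t_j)$. Together with (10), this proves (a). Since $L\le\delta t_j$, it also gives
$$\|y_V(t_j)-ct_j\,q(0)\|=O(\delta t_j). \tag{11}$$

*Step 3: Pumping.* On $[t_j,t_{j+1}]$, let
$$\hat y(t)=ct_j\,q\Big(\frac{t-t_j}{ct_j}\Big).$$
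By (4) and the homogeneity of $h_0$, this is a fluid path of the isolated pump, and $h_0(\hat y(t))=2ct-ct_j$. Let $\hat\sigma$ be its service vector.

Put $\zeta=\sum_{k\notin V}\sigma_k$. Every link outside $V$ has demand at most $\delta$ during the round, so (9) gives $\int_{t_j}^{t_{j+1}}\zeta=O(\delta t_j)$.

In (F1), the maximizers contained in $V$ have total probability at least $1-\zeta$. Each has weight $h(y)\ge h_0(y_V)$, and $y\ge0$, so $\sigma_V\cdot y_V\ge(1-\zeta)h_0(y_V)$. Also, $\sigma_V$ and $\hat\sigma$ are both mixtures of schedules of the pump. Consequently,
$$\frac d{dt}\,\frac12\sum_{k\in V}\frac{d_k^0}{w_k}(y_k-\hat y_k)^2=y_V\cdot(\hat\sigma-\sigma_V)+\hat y\cdot(\sigma_V-\hat\sigma)\le\zeta\,h_0(y_V).$$
Integrating and using (11) gives $\|y_V-\hat y\|^2=O(\delta t_j^2)$. Since $h(y)\ge h_0(y_V)$, this proves (b). ∎

## Appendix E: Proof of Theorem 3

The assumption $\rho^*<1$ means $m\ge3$ for age and $m\ge2$ for queue length. So Lemma 5 supplies a pump with load less than $\rho$, and we use the construction of Section V-B. We choose $\delta$ small in terms of the pump and $\rho$. We then choose $t_0$ large in terms of $\delta$, $\eta$, $L$ and $\omega$. We may assume $\omega\le\lambda_{\min}/16$.

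All changes occur at multiples of $L$. Each round accounts for a bounded number of them, so by (4) their number up to time $T$ is logarithmic in $T$.

*Step 1: A likely event.* Let $M_k(t)$ count the arrivals to link $k$ before timeslot $t$. Let $y^j$ be the fluid path with $y^j(a_j)=Y_{a_j}^+$. Let $\mathcal E$ be the event that
$$|M_k(t)-\lambda_kt|\le\delta\lambda_{\max}\max\{t,t_0\}\qquad\text{for all }k,t, \tag{12}$$
$$\sup_{a_j\le t\le t_{j+1}}\|Y_{\lfloor t\rfloor}-y^j(t)\|\le\delta t_j\qquad\text{for all }j. \tag{13}$$

By the strong law of large numbers, the probability of (12) tends to $1$ as $t_0\to\infty$.

For (13), the number of changes in $[a_j,t_{j+1}]$ is bounded independently of $j$ and $t_0$, and hence so is $\Gamma[a_j,t_{j+1}]$. The negative part of $Y_{k,a_j}$ is at most the geometric waiting time for the next arrival, so its second moment is bounded. By Lemma 3, round $j$ violates (13) with probability at most $C'/t_j$, where $C'$ does not depend on $j$ or $t_0$. By (4), the sum of these probabilities tends to zero as $t_0\to\infty$. Thus $\mathbb P(\mathcal E)\ge1-\omega$ for large $t_0$.

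On $\mathcal E$, we have $y^j(a_j)\in[0,2a_j]^K$. This is automatic for ages, and it follows from (12) for queue lengths when $\delta\le1/20$. We also have
$$|Q_{k,t}-\lambda_{\max}Y_{k,t}^+|\le2\delta\lambda_{\max}\max\{t,t_0\}. \tag{14}$$
For queue lengths, the left side is zero. For ages, all $\lambda_k$ are equal and $Q_{k,t}=M_k(t)-M_k(t-Z_{k,t})$, so (12) applies.

*Step 2: Induction over rounds.* We claim that on $\mathcal E$, for every $j$,
$$h(Y_{\lfloor t\rfloor})\ge2ct-(c-2\beta)t_j\qquad\text{for all }t\in[t_0/2,t_j]. \tag{15}$$

Before $t_0$, the fluid weight of the starter grows at rate at least $1/3$. For $t\in[t_0/2,t_0]$ we have $a_0\le t/9$, so $h(y^0(t))\ge8t/27\ge2ct$. With (13), this gives (15) for $j=0$.

Suppose (15) holds for $j$. If $m\delta\le\beta$, then (13) shows that $y^j$ satisfies (6). Lemma 6(b) and (13) then give, for small $\delta$,
$$h(Y_{\lfloor t\rfloor})\ge2ct-ct_j-4\beta t_j\qquad\text{for }t\in[t_j,t_{j+1}]. \tag{16}$$
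By (4), $c(t_{j+1}-t_j)\ge8\beta t_j\ge4\beta t_j+2\beta t_{j+1}$. So (16) implies (15) for $j+1$ on $[t_j,t_{j+1}]$. On $[t_0/2,t_j]$, it follows from the induction hypothesis because $c>2\beta$.

*Step 3: Part (i).* By (16), $h(Y_t)\ge ct/2$ for all integers $t\ge t_0$. By (14),
$$\max_kQ_{k,t}\ge\lambda_{\max}\Big(\frac c{2m}-2\delta\Big)t ,$$
and the coefficient is positive for small $\delta$.

*Step 4: Part (ii).* Let $j$ be the last round with $t_j\le T$, so that $t_j\ge T/2$. Fix $k\in V_j$ and let $r'=\lceil(r_{j,k}+t_j)/2\rceil$. For small $\delta$, both $r'-r_{j,k}$ and $t_j-r'$ are at least $cq_kt_j/4$.

On $\mathcal E$, Lemma 6(a) and (13) give $Y_{k,t}>0$ for $r'\le t\le t_j$. Every delivery in timeslots $r',\dots,t_j-1$ therefore removes a request. The number of these deliveries is
$$M_k(t_j)-M_k(r')-\big(Q_{k,t_j}-Q_{k,r'}\big)=O(\delta\lambda_{\max}t_j),$$
by (12)–(14), Lemma 6(a) and $\lambda_k=\lambda_{\max}w_k$.

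Outside $\mathcal E$, there is at most one delivery per timeslot. The expected throughput over this interval is thus at most $O(\delta)\lambda_k+\omega\le\lambda_k/8$ for small $\delta$.

Set $c'=c\min_lq_l/8$. If $W\le c'T$, then $W\le t_j-r'$, so disjoint windows of size $W$ cover at least half of the interval. One of them has expected throughput at most $\lambda_k/4\le\chi_k/2$.

*Step 5: Part (iii).* Give the starter demand $\delta$ before $t_0$ as well. The load is then at most $\rho$ in every timeslot. This modification changes the parameters of finitely many independent Bernoulli variables, and both the old and the new parameters lie in $(0,1)$. The two laws of the channels and arrivals are therefore mutually absolutely continuous. The queue lengths are the same function of these variables under both laws, so the event in (i) keeps positive probability. ∎
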